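# Right Translations as Optimal Transport Maps: A Sharp Nilpotency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bon, Pai, Bellaard, Mula and Duits showed that on a Lie group containing a circle, some right translation fails to be an optimal transport map for a measure with two atoms. We determine how far this extends. Let $d$ be a left-invariant distance on an arbitrary group, with cost $d^p$ for $1\le p<\infty$. If all right translations are optimal for all two-atom measures, then the group is torsion-free and nilpotent of class at most $p$. If they are optimal for all finitely supported measures, then it is abelian. The bound on the class is sharp: for each $n$, every torsion-free nilpotent group of class at most $p$ that is a connected Lie group or is finitely generated has a left-invariant distance making all right translations optimal for all measures with at most $n$ atoms. For $p=1$ the obstruction is the Polymath theorem on homogeneous length functions. For general $p$ it follows from a Liouville theorem: a midpoint convex function of growth order at most $p$ factors through a nilpotent group of class at most $p$. Examples on free groups show that neither polynomial growth nor finiteness of $p$ can be dropped.

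## 1. Introduction

### 1.1 Translations as Transport Maps

In Euclidean space, a cheapest way to move a measure onto a shifted copy is the shift itself. On a group $G$ with a left-invariant distance $d$, the right translation $R_g(x)=xg$ moves every point by the same distance $d(e,g)$, so one may hope that it is optimal too.

In their work on optimal transport over $\mathrm{SE}(2)$, Bon et al. [3, Section 3.2] showed that this hope can fail. If a Lie group has a compact subgroup of positive dimension, then for every left-invariant $d$ and every $p\geq1$ some translation is not optimal for the cost $d^p$. Their counterexample has two atoms. In the positive direction, horizontal right translations are optimal on the Heisenberg group [1, Example 5.7]. Cristinelli et al. [5, Proposition 3.7] recently treated horizontal translations of its reduced version, for the Carnot–Carathéodory and Korányi distances.

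The counterexample in [3] does not cover groups without compact subgroups, such as the Heisenberg group, the universal cover of $\mathrm{SE}(2)$, or a free group. We therefore ask:

> *On which groups can a left-invariant distance make every right translation optimal, and how many atoms does a counterexample need?*

### 1.2 Convexity and Length Functions on Groups

Optimality for two-atom measures is equivalent to midpoint convexity of $f=d(e,\cdot)^p$, that is, $f(hg)+f(h^{-1}g)\ge 2f(g)$. Continuity of such functions was studied in [4]. The condition is stronger than horizontal convexity on Carnot groups [6], since all directions $h$ are tested.

The closest earlier result is the theorem of Polymath [13] that a group with a length function satisfying $\ell(g^2)=2\ell(g)$ is abelian. For $p=1$, midpoint convexity implies this identity, so [13] settles our question in that case. For $p>1$ the same step gives only $\ell(g^2)\ge2^{1/p}\ell(g)$, and we will see that non-abelian examples exist from $p=2$ on.

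We use the splitting and random walk argument of [13], adapted to lengths that are only approximately homogeneous near the identity. A local version for exactly homogeneous lengths is in [13, Theorem 4.6 and Remark 4.8]. Our auxiliary lengths measure how much a translation changes a fixed function, a device from Gleason's work on Hilbert's fifth problem (see [14]). To obtain the triangle inequality in our examples, we rescale the group law as in Guivarc'h [9] and Hebisch–Sikora [10].

### 1.3 Contributions

In items 1–3, $1\le p<\infty$.

1. **Rigidity for every distance (Corollary 3.5):** Let $G$ be any group with any left-invariant distance $d$. Unless $G$ is torsion-free and nilpotent of class at most $p$, some right translation is not $d^p$-optimal for a two-atom measure. Unless $G$ is torsion-free and abelian, the same happens for a finitely supported measure.
2. **Matching examples (Theorem 4.4):** Let $G$ be torsion-free and nilpotent of class at most $p$, and either a connected Lie group or finitely generated. For every $n$ we construct a left-invariant distance for which no counterexample has at most $n$ atoms.
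3. **A Liouville theorem (Theorem 3.3):** A midpoint convex function bounded above by a multiple of $(1+\ell)^p$, for a pseudo-length $\ell$, factors through a nilpotent group of class at most $p$. The function itself need not satisfy any triangle inequality, so approximate distances like those of [3] are covered.
4. **Limits of the rigidity (Section 5):** On the free group of rank two, all right translations are optimal for the $\infty$-Wasserstein distance of the word metric, on finitely supported measures. Also, the Liouville theorem fails there under every superpolynomial growth bound.

### 1.4 Structure of the Article

Section 2 restates optimality as a convexity condition. Section 3 proves the obstructions, including one for left translations on connected Lie groups. Section 4 constructs the nilpotent examples and gives the classification. Section 5 treats free groups.

## 2. Background: Optimal Transport and Nilpotent Groups

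### 2.1 Groups and Left-Invariant Distances

A *pseudo-length* on $G$ is a map $\ell:G\to[0,\infty)$ with $\ell(e)=0$, $\ell(x^{-1})=\ell(x)$ and $\ell(xy)\le\ell(x)+\ell(y)$. It is a *length* if it vanishes only at $e$. Lengths correspond to left-invariant distances through $d(x,y)=\ell(x^{-1}y)$.

We write $[x,y]=xyx^{-1}y^{-1}$ and $[x_1,\dots,x_j]=[[x_1,\dots,x_{j-1}],x_j]$. The $j$-fold commutators generate the $j$-th term $\gamma_j$ of the lower central series, where $\gamma_1=G$. Modulo $\gamma_{j+1}$ they are multiplicative in each argument, so
$$[x_1^m,\dots,x_j^m]\equiv[x_1,\dots,x_j]^{m^j}\pmod{\gamma_{j+1}}.\tag{2.1}$$
The group is *nilpotent of class at most $p$* if $\gamma_{\lfloor p\rfloor+1}=\{e\}$.

### 2.2 Optimal Transport

A left-invariant cost has the form $c(x,y)=f(x^{-1}y)$ with $f:G\to\mathbb R$. For a finitely supported probability measure $\mu$, the map $R_g$ costs $f(g)$. It is *optimal for $\mu$* if no coupling of $\mu$ and $(R_g)_\#\mu$ costs less.

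For $n\ge2$, call $f$ *$n$-convex* if
$$\sum_{i=1}^n f(h_ig)\ge nf(g)\qquad\text{whenever } g,h_i\in G \text{ and } h_1\cdots h_n=e.\tag{2.2}$$
Taking some $h_i=e$ shows that this implies $m$-convexity for $m\le n$. The case $n=2$ is midpoint convexity. The next lemma is the standard cyclical monotonicity criterion (see [7]) in our setting.

**Lemma 2.1.** *All right translations are optimal for all measures with at most $n$ atoms if and only if $f$ is $n$-convex.*

*Proof.* Assume optimality and let $h_1\cdots h_n=e$. Put $x_1=e$ and $x_{i+1}=x_ih_i$, so that $x_{n+1}=x_1$. For $\mu=\frac1n\sum_i\delta_{x_i}$, the plan $\frac1n\sum_i\delta_{(x_i,x_{i+1}g)}$ is admissible and costs $\frac1n\sum_if(h_ig)$. This gives (2.2).

Conversely, let $\mu$ have atoms $x_1,\dots,x_m$ with $m\le n$, and let a plan send mass $\pi_{ij}$ from $x_i$ to $x_jg$. The $i$-th row and $i$-th column of $\pi$ have equal sums. Hence $\pi$ is a nonnegative combination of directed cycles of length at most $m$, loops included. Along a cycle of length $k$ the elements $x_i^{-1}x_j$ multiply to $e$, so its edge costs sum to at least $kf(g)$. Thus the plan costs at least $f(g)$. ∎

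**Lemma 2.2.** *The class of $n$-convex functions is closed under nonnegative linear combinations, finite-valued pointwise suprema and limits, pullback by homomorphisms, and post-composition with convex nondecreasing functions. If $f$ is $n$-convex, so are $x\mapsto f(xv)$ and $x\mapsto f(x^{-1})$. Convex functions on vector spaces are $n$-convex.*

*Proof.* For inversion, write $(h_ig)^{-1}=(g^{-1}h_i^{-1}g)g^{-1}$ and note that the elements $g^{-1}h_i^{-1}g$ multiply to $e$ in reverse order. The rest follows directly from (2.2) and Jensen's inequality. ∎

If $f$ is 2-convex, then $k\mapsto f(h^kv)$ and $k\mapsto f(vh^k)=f((vhv^{-1})^kv)$ are convex on $\mathbb Z$. In particular,
$$f(hv)-f(v)\le\frac{f(h^kv)-f(v)}k\qquad(k\ge1).\tag{2.3}$$
We say that $f$ is *invariant under $z$* if $f(zv)=f(v)$ for all $v$. Such elements $z$ form a subgroup.

**Lemma 2.3.** *Let $f$ be 2-convex. If $\liminf_{k\to\infty}f(z^{\pm k}v)/k\le0$ for both signs and all $v$, then $f$ is invariant under $z$.*

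*Proof.* By (2.3), $f(zv)\le f(v)$ and $f(z^{-1}v)\le f(v)$ for all $v$. Replace $v$ by $zv$ in the second inequality. ∎

## 3. Rigidity and Nilpotency

### 3.1 A Commutator Estimate

In this subsection, $N$ is a pseudo-length on $G$ such that
$$kN(h)\le\exp\big(N(h^k)\big)-1\qquad\text{for all }h\in G,\ k\ge1.\tag{3.1}$$
We use this together with $\exp(t)-1\le t\exp(t)$.

**Lemma 3.1.** *If $0<\sigma\le1$ and $N(u),N(h)\le\sigma$, then $N(uhu^{-1})\le\exp(6\sqrt\sigma)\,N(h)$.*

*Proof.* Take $a\in(0,\sigma]$ with $a\ge N(h)$, and put $k=\lceil\sqrt\sigma/a\rceil$. Then $\sqrt\sigma\le ka\le2\sqrt\sigma$ and $N(uh^ku^{-1})\le ka+2\sigma\le4\sqrt\sigma$. By (3.1),
$$N(uhu^{-1})\le\Big(a+\frac{2\sigma}k\Big)\exp(4\sqrt\sigma)\le a(1+2\sqrt\sigma)\exp(4\sqrt\sigma).$$
Take the infimum over $a$. ∎

In the next lemma the bound is proportional to $N(x)$, even if $N(x)$ is far smaller than $N(y)$. This lets us iterate it along the lower central series.

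**Lemma 3.2.** *There are absolute constants $C,\eta_0>0$ such that, if $0<\eta\le\eta_0$ and $N(x),N(y)\le\eta$, then*
$$N([x,y])\le C\eta^{1/12}N(x).$$

*Proof.* All implied constants are absolute. Put $m=\lfloor\eta^{-1/6}\rfloor$, which we may assume large by the choice of $\eta_0$. Fix $a\in(0,\eta]$ with $a\ge N(x)$, so that $a\le \eta\le m^{-6}$. Let $\tilde x=yx^{-1}y^{-1}$. By Lemma 3.1, $N(\tilde x)\le2a$.

For $0\le i,j\le m$, let $S_{i,j}$ be the set of products of $i$ factors $x$ and $j$ factors $\tilde x$, in any order. Each such product has $N\le3ma\le3m^{-5}$.

*Step 1: deleting a factor.* Let $g\in S_{i,j}$ with $i,j\ge1$. Single out one factor of each kind by writing $g=uxv=u'\tilde xv'$. Put $g_1=uv\in S_{i-1,j}$ and $g_2=u'v'\in S_{i,j-1}$. We claim that
$$N(g)\le\tfrac12\big(N(g_1)+N(g_2)\big)+C_1a/m\tag{3.2}$$
for an absolute constant $C_1$. Set
$$w_1=uxu^{-1},\qquad w_2=v'^{-1}yxy^{-1}v',\qquad q=v'^{-1}yu^{-1}.$$
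Then $g=w_1g_1=g_2w_2^{-1}$ and $w_2=qw_1q^{-1}$. We have $N(q)\le7m^{-5}$, and $N(w_1),N(w_2)\le2a$ by Lemma 3.1.

Let $k=\lceil m^{-4}/a\rceil$, so that $m^{-4}\le ka\le2m^{-4}$. Expanding $g^{2k}=(w_1g_1)^k(g_2w_2^{-1})^k$ gives
$$g^{2k}=\Big(\prod_{l=1}^{k}w_1^lg_1w_1^{-l}\Big)\,\big(w_1^kqw_1^{-k}\big)\,q^{-1}\,\Big(\prod_{l=k}^{1}w_2^lg_2w_2^{-l}\Big),$$
where the last product runs in decreasing order. Every conjugator and every conjugated element here has $N\le4m^{-4}$. Lemma 3.1 therefore yields
$$N(g^{2k})\le\exp(12m^{-2})\Big(k\big(N(g_1)+N(g_2)\big)+14m^{-5}\Big).$$
The right side is $O(m^{-3})$. Using (3.1) and $1/k\le am^4$, we obtain
$$N(g)\le\big(1+O(m^{-2})\big)\Big(\frac{N(g_1)+N(g_2)}2+\frac{7a}m\Big).$$
Since $N(g_1),N(g_2)\le3ma$, this proves (3.2).

*Step 2: iteration.* We show by induction on $i+j$ that
$$N(g)\le2a\sqrt{(i-j)^2+i+j}+C_1(i+j)a/m\qquad(g\in S_{i,j}).$$
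If $i=0$ or $j=0$, this follows from the triangle inequality. Otherwise, apply (3.2) and the concavity of the square root, noting that the two numbers $(i-j\pm1)^2+i+j-1$ have mean $(i-j)^2+i+j$.

Now $[x,y]^m=(x\tilde x)^m\in S_{m,m}$, so $N([x,y]^m)=O(a\sqrt m)$, which is at most $1$. By (3.1), $N([x,y])=O(a/\sqrt m)=O(a\eta^{1/12})$. Take the infimum over $a$. ∎

### 3.2 Costs of Polynomial Growth

**Theorem 3.3.** *Let $G$ be a group with a pseudo-length $\ell$, and let $1\le p<\infty$. If $f:G\to\mathbb R$ is 2-convex and $f\le A(1+\ell)^p$ for some constant $A$, then $f$ is invariant under $\gamma_{\lfloor p\rfloor+1}$.*

*Proof.* We may assume $A\ge1$.

*Step 1: a pseudo-length at scale $r$.* For $r\ge1$ define
$$U_r(x)=\sup_{v\in G}\frac{\max\{f(xv),1\}}{(r+\ell(v))^p},\qquad N_r(h)=\sup_{x\in G}\Big|\log\frac{U_r(xh)}{U_r(x)}\Big|.$$
We have $0<U_r(x)\le A(1+\ell(x))^p$, and $U_r$ is 2-convex by Lemma 2.2. From $r+\ell(hv)\le(1+\ell(h)/r)(r+\ell(v))$ we get $U_r(xh)\le(1+\ell(h)/r)^pU_r(x)$. Applying this to both $h$ and $h^{-1}$ gives
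$$N_r(h)\le p\,\ell(h)/r.\tag{3.3}$$
So $N_r$ is finite. It is symmetric and subadditive by its definition.

Convexity of $U_r$ along cosets gives
$$k\Big(\frac{U_r(xh^{\pm1})}{U_r(x)}-1\Big)\le\frac{U_r(xh^{\pm k})}{U_r(x)}-1\le\exp\big(N_r(h^k)\big)-1.$$
The supremum of the left side over $x$ and the sign is $k(\exp N_r(h)-1)\ge kN_r(h)$. Hence $N_r$ satisfies (3.1).

*Step 2: invariance under some $\gamma_j$.* Choose $j$ with $\beta:=1+(j-1)/12>p$. Fix $z=[x_1,\dots,x_j]$ and $v\in G$, and let $r\to\infty$.

Put $\eta=p(1+\max_i\ell(x_i))/r$. For large $r$ we have $\eta\le\eta_0$ and $C\eta^{1/12}\le1$. By (3.3) and $j-1$ applications of Lemma 3.2,
$$N_r(z)\le\eta\,(C\eta^{1/12})^{j-1}=O(r^{-\beta}).$$
With $k=\lceil r^\beta\rceil$ and $U_r(e)\le A$, it follows that
$$f(z^{\pm k}v)\le(r+\ell(v))^pU_r(z^{\pm k})\le A(r+\ell(v))^p\exp\big(kN_r(z)\big)=O(r^p)=o(k).$$
By Lemma 2.3, $f$ is invariant under $z$. Hence it is invariant under $\gamma_j$.

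*Step 3: descent.* Suppose that $f$ is invariant under $\gamma_{i+1}$ for an integer $i>p$, and let $z=[x_1,\dots,x_i]$. The element $[x_1^m,\dots,x_i^m]$ has pseudo-length $O(m)$. By (2.1),
$$f(z^{\pm m^i}v)=f\big([x_1^m,\dots,x_i^m]^{\pm1}v\big)\le O(m^p)=o(m^i).$$
By Lemma 2.3, $f$ is invariant under $\gamma_i$. Repeat until $i=\lfloor p\rfloor+1$. ∎

**Theorem 3.4.** *If, in addition, $f$ is $n$-convex for every $n$, then $f$ is invariant under $\gamma_2=[G,G]$.*

*Proof.* By Theorem 3.3, it suffices to show for $j\ge2$ that invariance under $\gamma_{j+1}$ implies invariance under $\gamma_j$. The function induced by $f$ on $G/\gamma_{j+1}$ is still $n$-convex, because a relation $h_1\cdots h_n=e$ lifts to $G$ by a suitable choice of the last factor. So we may assume $\gamma_{j+1}=\{e\}$.

Let $z=[x,y]$ with $x\in\gamma_{j-1}$. Then $z$ is central, and
$$z^{-m^2}x^my^mx^{-m}y^{-m}=e=z^{m^2}y^mx^my^{-m}x^{-m}.$$
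Read each relation as a product of $m^2+4m$ factors. By (2.2),
$$m^2\big(f(z^{\pm1}g)-f(g)\big)+m\big(f(xg)+f(x^{-1}g)+f(yg)+f(y^{-1}g)-4f(g)\big)\ge0.$$
Letting $m\to\infty$ gives $f(z^{\pm1}g)\ge f(g)$ for all $g$. Thus $f$ is invariant under $z$, and these elements generate $\gamma_j$. ∎

**Corollary 3.5.** *Let $d$ be a left-invariant distance on a group $G$, and use the cost $d^p$ with $1\le p<\infty$.*

1. *If all right translations are optimal for all measures with at most two atoms, then $G$ is torsion-free and nilpotent of class at most $p$.*
2. *If they are optimal for all finitely supported measures, then $G$ is torsion-free and abelian.*

*Proof.* Apply Lemma 2.1 and Theorems 3.3 and 3.4 to $f=\ell^p$. Invariance under $z$ gives $\ell(z)=0$, so $z=e$. If $h^k=e$ with $k\ge1$, then (2.3) with $v=e$ gives $\ell(h)=0$. ∎

In particular, the universal covers of $\mathrm{SE}(2)$ and $\mathrm{SL}(2,\mathbb R)$, the $ax+b$ group and all non-abelian free groups admit two-atom counterexamples, for every left-invariant distance and every finite $p\ge1$.

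### 3.3 Left Translations

The counterexample in [3] also applies to $L_g(x)=gx$. For connected Lie groups this part extends by a shorter argument.

**Proposition 3.6.** *Let $G$ be a connected Lie group, let $d$ be a left-invariant distance inducing its topology, and let $1\le p<\infty$. If all left translations are $d^p$-optimal for all finitely supported measures, then $G\cong\mathbb R^m$ for some $m$.*

*Proof.* Let $f=\ell^p$, fix $g,x\in G$, and take $\mu$ proportional to $\sum_{j=0}^k(\delta_{g^j}+\delta_{g^jx})$. Compare $L_g$ with the following plan:

- keep $g^jx$ in place for $1\le j\le k$;
- send $g^j$ to $g^{j+2}$ for $0\le j<k$;
- send $x$ to $g$, and $g^k$ to $g^{k+1}x$.

Optimality gives
$$(k+1)\big(f(g)+f(x^{-1}gx)\big)\le kf(g^2)+f(x^{-1}g)+f(gx).$$
Letting $k\to\infty$, we get $f(g)+f(x^{-1}gx)\le f(g^2)$. The case $x=e$ excludes torsion. In general we obtain $\ell(x^{-1}gx)\le2\ell(g)$, so $e$ has a basis of conjugation-invariant neighborhoods. A connected locally compact group with this property is the product of $\mathbb R^m$ and a compact group (see [8]). A compact connected Lie group without torsion is trivial. ∎

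## 4. Optimal Translations on Nilpotent Groups

### 4.1 The Heisenberg Group

We first show the mechanism on $H(3)=\mathbb R^2\times\mathbb R$, with product $(x,z)(x',z')=(x+x',z+z'+\frac12\det(x,x'))$. For $n\ge2$ put
$$\ell(x,z)^2=n|x|^2+\max\{n|x|^2,|z|\}.$$
The function $\rho=\max\{\sqrt n|x|,\sqrt{|z|}\}$ is a length, since $|z+z'+\frac12\det(x,x')|\le\rho^2+\rho'^2+\rho\rho'/(2n)$. Hence $\ell$, the Euclidean norm of the pair $(\sqrt n|x|,\rho)$, is a length.

If $h_i=(\xi_i,\zeta_i)$ and $h_1\cdots h_n=e$, then $\sum\xi_i=0$ and
$$\Big|\sum_i\zeta_i\Big|\le\frac12\sum_{i<j}|\xi_i||\xi_j|\le\frac n4\sum_i|\xi_i|^2.$$
For $F(x,z)=n|x|^2+|z|$ this gives
$$\sum_iF(h_ig)-nF(g)\ge n\sum_i|\xi_i|^2-\Big|\sum_i\zeta_i\Big|\ge0.$$
So $\ell^2=\max\{2n|x|^2,F\}$ is $n$-convex. Strong convexity in $x$ pays for the area enclosed by a polygon with $n$ sides.

### 4.2 Arbitrary Nilpotency Class

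Fix $s\ge2$. Let $V$ be an algebra of strictly block upper triangular real matrices with $s+1$ block rows, with the Frobenius norm $|\cdot|$. Then $V=V_1\oplus\dots\oplus V_s$ orthogonally, where $V_k$ is the $k$-th block superdiagonal. We have $V_iV_j\subset V_{i+j}$, with $V_k=0$ for $k>s$, and $|xy|\le|x||y|$.

For $x\in V$, write $x^{(k)}$ for its component in $V_k$, and $\bar x=x-x^{(s)}$ for its projection to $V'=V_1\oplus\dots\oplus V_{s-1}$. Note that $xy=\bar x\bar y$. For $\varepsilon>0$, the law
$$x*y=x+y+\varepsilon xy$$
makes $V$ a group with identity $0$, isomorphic to $I+V$ via $x\mapsto I+\varepsilon x$. The dilations $D_tx=\sum_kt^kx^{(k)}$, $t>0$, are automorphisms.

We need a replacement for $|x|^2$ that is homogeneous of degree $s$ and strongly convex away from the origin.

**Lemma 4.1.** *There is a convex $C^1$ function $\Psi:V'\to[0,\infty)$ with the following properties.*

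1. *It vanishes only at $0$, and $\Psi\circ D_t=t^s\Psi$.*
2. *It is a nondecreasing function of $|z^{(1)}|,\dots,|z^{(s-1)}|$.*
3. *For some $\kappa>0$, whenever $\frac14\le\max\{|z|,|z'|\}\le1$,*
$$B(z',z):=\Psi(z')-\Psi(z)-\nabla\Psi(z)\cdot(z'-z)\ge\kappa|z'-z|^2.$$

*Proof.* Let $\chi$ be the $C^2$ function that vanishes on $[0,1]$ and has $\chi''(u)=(u-1)\exp(-u)$ for $u\ge1$. Then $\psi(z)=\chi(|z|)$ is convex and $C^2$, with $|\nabla\psi|\le1$, and its Hessian is positive definite for $|z|>1$. Put
$$\Psi(z)=\int_0^\infty\psi(D_{1/t}z)\,t^{s-1}\,dt.$$
The integrand vanishes for $t\ge\max\{1,|z|\}$. For $t\le1$ its $z$-gradient has norm at most $1$, because only layers $k\le s-1$ occur. So $\Psi$ is finite, convex and $C^1$. Properties 1 and 2 follow from the formula, by a change of variable for the homogeneity.

For property 3, put $w=z'-z$ and $z_\tau=z+\tau w$. Taylor's formula gives
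$$B(z',z)=\int_0^\infty\!\!\int_0^1(1-\tau)\,\nabla^2\psi(D_{1/t}z_\tau)[D_{1/t}w,D_{1/t}w]\,d\tau\;t^{s-1}dt,$$
with a nonnegative integrand. Since $|w|\le2$, we have $\frac18\le|z_\tau|\le1$ on an interval of length $\frac1{16}$ in $[0,1]$. For these $\tau$ and $t\in[\frac1{32},\frac1{16}]$, the norm of $D_{1/t}z_\tau$ lies in $[2,32^s]$. There $\nabla^2\psi$ is uniformly positive definite. As $|D_{1/t}w|\ge|w|$ for these $t$, the bound follows. ∎

Define $F(x)=\Psi(\bar x)+|x^{(s)}|$ on $V$. It is convex, vanishes only at $0$, and satisfies $F\circ D_t=t^sF$. It does not depend on $\varepsilon$.

**Lemma 4.2.** *For each $n$, the function $F$ is $n$-convex on $(V,*)$ when $\varepsilon$ is small enough.*

*Proof.* Assume $\varepsilon\le\frac14$. Let $h_1*\dots*h_n=0$ and $y_i=h_i*g$. After a dilation, we may assume that $\max\{|\bar g|,|\bar y_1|,\dots,|\bar y_n|\}$ equals $0$ or $1$. Put
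$$\Delta=\max_i|\bar y_i-\bar g|\le2,\qquad P=\sum_i(y_i-g).$$
From $y_i-g=h_i+\varepsilon\bar h_i\bar g$ we get $|\bar h_i|\le2\Delta\le4$. Expanding the relation gives
$$H:=\sum_ih_i=-\sum_{k=2}^n\varepsilon^{k-1}\sum_{i_1<\dots<i_k}\bar h_{i_1}\cdots\bar h_{i_k}.$$
Thus $|H|\le2^{n+2}\varepsilon\Delta^2$. Since $P=H+\varepsilon H\bar g$, we have $|P|\le2^{n+3}\varepsilon\Delta^2$.

Let $\Delta$ be attained at $i_0$. We claim that $B(\bar y_{i_0},\bar g)\ge\kappa\Delta^2$. This is trivial if $\Delta=0$, and follows from Lemma 4.1 if $|\bar g|\ge\frac14$. Otherwise some $|\bar y_i|$ equals $1$, so $\Delta\ge\frac34$ and $|\bar y_{i_0}|\ge\frac12$. Lemma 4.1 then applies again.

Let $\Lambda=\max_{|z|\le1}|\nabla\Psi(z)|$. Using $B\ge0$ and the triangle inequality in $V_s$, we find
$$\begin{aligned}\sum_iF(y_i)-nF(g)&\ge\sum_iB(\bar y_i,\bar g)+\nabla\Psi(\bar g)\cdot\bar P-|P^{(s)}|\\&\ge\big(\kappa-2^{n+3}(\Lambda+1)\varepsilon\big)\Delta^2.\end{aligned}$$
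This is nonnegative for small $\varepsilon$. ∎

The set $K=\{F\le1\}$ is compact and convex. It contains the Euclidean ball about $0$ of some radius $r_0>0$, and lies in the one of some radius $r_1$. Put
$$\ell_0(x)=\max\big\{2|x^{(1)}|/r_0,\ F(x)^{1/s}\big\}.$$

**Lemma 4.3.** *If $\varepsilon\le r_0/r_1^2$, then $\ell_0(x*y)\le\ell_0(x)+\ell_0(y)$ for all $x,y\in V$.*

*Proof.* Since $\ell_0\circ D_t=t\ell_0$, it suffices to show $\ell_0(D_tx*D_\tau y)\le1$ when $\ell_0(x),\ell_0(y)\le1$ and $t,\tau>0$ with $t+\tau=1$. The first layer of the product is $tx^{(1)}+\tau y^{(1)}$, which has norm at most $r_0/2$. It remains to show that the product lies in $K$.

Write $D_tx=t^2x'+t\tau x^{(1)}$, where $x'=x^{(1)}+\sum_{k\ge2}t^{k-2}x^{(k)}$. Then $x'\in K$ by property 2 of Lemma 4.1. Likewise, $D_\tau y=\tau^2y'+t\tau y^{(1)}$ with $y'\in K$. Hence
$$D_tx*D_\tau y=t^2x'+\tau^2y'+2t\tau z,\qquad z=\frac{x^{(1)}+y^{(1)}}2+\frac{\varepsilon\,(D_tx)(D_\tau y)}{2t\tau}.$$
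Here $|z|\le r_0/2+\varepsilon r_1^2/2\le r_0$. So the product is a convex combination of three points of $K$. ∎

**Theorem 4.4.** *Let $G$ be a connected Lie group or a finitely generated group, and suppose it is torsion-free and nilpotent of class at most $s$, for an integer $s\ge1$. For every $n\ge2$ there is a left-invariant distance $d$ on $G$ such that, for all real $p\ge s$, every right translation is $d^p$-optimal for every measure with at most $n$ atoms. The distance is proper and induces the manifold or the discrete topology, respectively.*

*Proof.* A torsion-free connected nilpotent Lie group is simply connected, since otherwise it contains a central circle. By Mal'cev's theorem [12], a finitely generated torsion-free nilpotent group is a lattice in a simply connected nilpotent Lie group of the same class. So we may assume that $G$ is a simply connected Lie group. If $s=1$, take a Euclidean distance.

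Let $s\ge2$. By Birkhoff's theorem [2], the Lie algebra $\mathfrak g$ has a faithful finite-dimensional module $E$ on which every product of $s+1$ elements acts as zero. In a basis adapted to $E\supset\mathfrak gE\supset\dots\supset\mathfrak g^{s+1}E=0$, it lies in an algebra $V$ as above. Exponentiating embeds $G$ as a closed subgroup of $I+V\cong(V,*)$.

Choose $\varepsilon$ to satisfy Lemmas 4.2 and 4.3, and put $\ell(x)=\max\{\ell_0(x),\ell_0(x^{-1})\}$, with the inverse taken in $(V,*)$. This is a continuous length with $\ell\circ D_t=t\ell$. Its distance is therefore proper and induces the usual topology.

The map $x\mapsto x^{(1)}$ is a homomorphism to $V_1$. By Lemmas 2.2 and 4.2, the functions $\ell_0^s$, $\ell^s$ and $\ell^p=(\ell^s)^{p/s}$ are $n$-convex. Restrict $\ell$ to $G$ and apply Lemma 2.1. ∎

**Corollary 4.5.** *Let $G$ be a connected Lie group or a finitely generated group, let $1\le p<\infty$, and let $n\ge2$.*

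1. *Some left-invariant distance makes all right translations $d^p$-optimal for all measures with at most $n$ atoms if and only if $G$ is torsion-free and nilpotent of class at most $p$.*
2. *Some left-invariant distance does so for all finitely supported measures if and only if $G$ is isomorphic to $\mathbb R^m$ or $\mathbb Z^m$ for some $m$.*

*Proof.* Combine Corollary 3.5 and Theorem 4.4. On $\mathbb R^m$ and $\mathbb Z^m$, the Euclidean distance works for all $n$ by Lemma 2.2. ∎

## 5. Examples on Free Groups

Let $\mathbb F$ be the free group of rank two, with word length $|\cdot|$. The first example shows that no superpolynomial growth bound forces nilpotency.

**Proposition 5.1.** *Let $n\ge2$, and let $M:\mathbb N_0\to[1,\infty)$ satisfy $M(k)/k^s\to\infty$ as $k\to\infty$, for every $s$. There is a symmetric $n$-convex function $f:\mathbb F\to[0,\infty)$ that vanishes only at $e$ and satisfies $f(x)\le M(|x|)$.*

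*Proof.* The groups $\mathbb F/\gamma_{s+1}$ are torsion-free, and $\bigcap_s\gamma_s=\{e\}$ (see [11, Chapter 5]). Let $\ell_s$ be the pullback to $\mathbb F$ of the length that Theorem 4.4 gives on $\mathbb F/\gamma_{s+1}$. Then $\ell_s(x)=O_s(|x|)$, so $\ell_s(x)^s\le A_sM(|x|)$ for some $A_s>0$. By Lemma 2.2, $f=\sum_{s\ge1}2^{-s}A_s^{-1}\ell_s^s$ has the required properties. ∎

For $p=\infty$, the cost of a plan is the largest distance over which it moves mass. The next proof adapts the classical way of ordering a free group through actions on the line.

**Proposition 5.2.** *For the word distance on $\mathbb F$, every $g\in\mathbb F$ and every finitely supported $\mu$ satisfy $W_\infty(\mu,(R_g)_\#\mu)=|g|$.*

*Proof.* Let $g=a_k\cdots a_1$ be reduced, and suppose some plan costs less than $k$. As in Lemma 2.1, a cycle in its support gives a relation $h_1\cdots h_n=e$ with $|h_ig|<k$ for all $i$.

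For each free generator $a$, define a piecewise linear function $b_a$ on $\mathbb R$ with nodes at $\mathbb Z-\frac12$. Set $b_a(j-\frac12)=\pm\frac12$ if $a_j=a^{\pm1}$, and use the value $0$ at all other nodes. Since the word is reduced, $b_a$ is $\frac12$-Lipschitz. Hence the rule $a\cdot(t-b_a(t))=t+b_a(t)$ defines an increasing homeomorphism of $\mathbb R$ that moves points by at most $1$.

In the resulting action of $\mathbb F$ we have $a_j\cdot(j-1)=j$, so $g\cdot0=k$. Thus $h_i\cdot k=(h_ig)\cdot0\le|h_ig|<k$ for every $i$. By monotonicity, $(h_1\cdots h_n)\cdot k<k$, a contradiction. ∎

## 6. Conclusion

For costs $d^p$ with $1\le p<\infty$, the counterexample of [3] for right translations extends as follows.

1. It holds with two atoms on every group that is not torsion-free nilpotent of class at most $p$. It holds with finitely many atoms on every group that is not torsion-free abelian.
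2. Among connected Lie groups and finitely generated groups, both lists of exceptions are exact. Replacing two atoms by any fixed larger number does not shorten the first list.
3. On the Heisenberg group, two atoms always suffice when $p<2$. When $p\ge2$ a counterexample still exists, but the number of atoms it needs is unbounded as the distance varies.

The distances in Theorem 4.4 depend on $n$, as they must for non-abelian groups, and we do not claim that they are geodesic. We leave open whether Theorem 3.4 holds without a growth assumption, and whether Proposition 3.6 has an analogue for discrete groups.
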